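# A Polynomial Time Stopping Rule for Forecast Horizons in Nonhomogeneous Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the integer programming test for forecast horizons of Bean, Hopp and Duenyas is coNP-hard, and give a stopping rule that takes polynomial time at each horizon. The rule is valid for any finite state, finite action problem with a known bound on its relative values.

Suppose that the rewards are independent with densities at most $\phi$ on $[0,1]$, and that each stage has at most $\nu$ state-action pairs. Suppose also that a process started in any state can be steered to meet any other within $d$ stages with probability $1/2$. Then the rule, run with relative value bound $2d$, needs more than $N$ periods of data with probability at most $3\nu\phi d\,e^{-N/(C\tau)}$. Here $\tau=(\nu\phi d)^2$ and $C$ is an absolute constant. Neither discounting nor ergodicity is required. On two state examples no valid rule, whatever its running time, improves the exponent by more than a constant factor.

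## 1. Introduction

Replacement, inventory and capacity decisions are often made with data that change over time and can be forecast only a limited distance ahead. A *forecast horizon* is a time such that the data beyond it cannot change the best initial decision. A stopping rule reads the data one period at a time until it can prove that it has reached such a time. It has two costs: the length of the forecast and the computation needed for the proof.

The classical rules economize on one cost at the expense of the other. The tail value rules of Bès and Lasserre (1986) and Bès and Sethi (1988) solve one dynamic program per horizon. Their horizons are governed by the discount factor $\alpha$ and, in refined form, by an ergodic coefficient $a_0$. They give nothing when $\alpha a_0=1$. Hopp (1989) asks instead whether one initial action is optimal for all salvage vectors in a bounded set. Bean, Hopp and Duenyas (1992), henceforth BHD, evaluate this rule by mixed integer programming. In their replacement example it needs 2 periods of data where the tail value rule needs 25. They point out that none of the earlier rules was known to be both tractable and economical with data. Their own rule comes with no polynomial bound on running time.

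Later work has not, to our knowledge, removed this conflict. Cheevaprawatdomrong et al. (2007) find horizons under monotonicity assumptions. Neustroev, de Weerdt and Verzijlbergh (2019) extend the mathematical programming approach to unbounded rewards. Zhang, Nakahira and Qu (2025) obtain exponentially small lookahead errors without discounting, assuming that the optimal policy mixes with every other policy. Roger et al. (2026) obtain contraction in stationary problems from a single mixing policy, by regularizing the objective.

In this paper we give one rule with guarantees on both costs. There are four results.

1. Unless P = NP, no polynomial time rule can stay within a polynomial factor of the shortest forecast horizon on every instance (Theorem 1).
2. Given a bound on relative values, our rule is always valid, takes polynomial time at each horizon, and never stops later than the tail value rule (Theorem 2).
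3. On every $n$-state instance, our rule certifies a decision with margin $\gamma$ within $n$ times a logarithmic factor of the lookahead that determines relative values to accuracy $\gamma/(4n)$ (Theorem 3).
4. Under the assumptions in the abstract, its expected horizon is $O(\tau\ln(3\nu\phi d))$, with exponential tails, for every $\alpha\in(0,1]$ (Theorem 4). There are two state problems on which every valid rule has expected horizon at least a constant times $\tau$, and a tail exponent no better than ours up to a constant (Theorem 5).

The last result is the main one. Over this class of problems, insisting on polynomial time costs only a constant factor in the rate at which forecast horizons are found. When $\alpha=1$, the existence of $d$ is equivalent to boundedness of the relative values over all rewards in $[0,1]$ (Lemma 3).

The reward model covers arbitrary nonstationary rewards subject to small independent perturbations. It is the model of Beier and Vöcking (2006) for smoothed analysis (Spielman and Teng (2004)). Loff and Skomra (2024) apply smoothed analysis to stationary deterministic games. For deterministic transitions and identically distributed stages, forgetting of the salvage vector is the memory loss property of Mairesse (1997), which Merlet (2010) shows to be generic.

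We borrow two tools from percolation theory. One is the inequality of van den Berg and Kesten (1985), which Basu, Hoffman and Sly (2022) use to limit disjoint geodesics. The other is a small upward shift of the random weights, as in Chatterjee (2019) and Dembin, Elboim and Peled (2024).

Our problem has states $S=\{1,\dots,n\}$, stages $k=0,1,\dots$, finite action sets $A_k(i)$, rewards $r_k(i,a)\in[0,1]$, transition probabilities $p_k^{ij}(a)$ and discount factor $0<\alpha\le1$. Each stage has at most $\nu$ state-action pairs. The initial state is $\bar\imath$, and a pair $(k,i)$ is called a *node*.

Section 2 proves the hardness result. Section 3 states the new rule, and Section 4 shows when its test succeeds. Section 5 derives contraction from random rewards. Section 6 proves the upper and lower bounds on the horizon, and Section 7 concludes.

## 2. Complexity of the IP Stopping Rule

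Let $\|x\|=\max_i x(i)-\min_i x(i)$, and define

$$
(B_kx)(i)=\max_{a\in A_k(i)}\Big[r_k(i,a)+\alpha\sum_j p_k^{ij}(a)x(j)\Big],\qquad B_{s,t}=B_sB_{s+1}\cdots B_{t-1}.
$$

The value at stage $k$ of the problem with horizon $N$ and salvage vector $L$ is $v_k^N(L)=B_{k,N+1}L$. The operators $B_{s,t}$ are nonexpansive in $\|\cdot\|$.

We are given a number $M$ with $\|B_{s,t}0\|\le M$ for all $1\le s\le t$. We are also given a bound $a_0\le1$ on the total variation distance between any two transition rows of the same stage. One may always take $a_0=1$. When $\alpha a_0<1$ one may take $M=1/(1-\alpha a_0)$. Data consistent with these bounds are *admissible*.

**Definition 1.** *A time $N\ge1$ is a forecast horizon if one action in $A_0(\bar\imath)$ is optimal in every problem with horizon at least $N$ and zero salvage, for all admissible data beyond $N$. The least such time is $N^*\le\infty$. A stopping rule is valid if it stops only at forecast horizons.*

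Hopp's rule stops when one action is optimal for every $L\in\Lambda=\{L:\|L\|\le M\}$. (BHD also normalize the vectors in $\Lambda$; we use the whole set.) The rule is valid because the value at stage $N+1$ of any longer problem lies in $\Lambda$.

**Theorem 1.** *For problems with $\alpha=1$, $M=1$ and data that are constant from stage 2 on, it is NP-hard to distinguish those that satisfy Hopp's rule at $N=1$ from those that have no forecast horizon.*

**Proof:** Take a graph with $m$ edges and an integer $1\le K\le m$. Deciding whether some cut has at least $K$ edges is NP-complete (Garey, Johnson and Stockmeyer (1976)). The states are the vertices and edges of the graph.

- At stage 0 each state has two actions. Action 1 pays $(K-\frac12)/(2m)$ and moves to a random endpoint of a uniformly chosen edge. Action 2 pays 0 and moves to a uniformly chosen edge.
- At stage 1 all rewards are 0. A vertex stays where it is, and an edge moves to an endpoint of its choice.
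- At later stages one may stay, for reward 1, or move to any other state, for reward 0.

The bound $M=1$ holds whatever rewards in $[0,1]$ are used from stage 2 on. For $k\ge2$ and $\|L\|\le1$, the operator $B_k$ only adds 1 to each coordinate of $L$. Hence, for every $N\ge1$, the advantage of action 2 is

$$
\frac1{2m}\Big(\sum_{\{i,j\}\text{ an edge}}|L(i)-L(j)|-K+\tfrac12\Big).
$$

By convexity, the maximum of the sum over $\Lambda$ is the size of a largest cut. If this is less than $K$, Hopp's rule holds at $N=1$.

Otherwise $L=0$ makes action 1 strictly better, and the indicator of a largest cut makes action 2 strictly better. Either vector $L$ is produced by the admissible continuation that pays $L(i)$ in state $i$ at stage $N+1$ and nothing afterwards. So no $N$ is a forecast horizon. ∎

Thus the test of BHD is coNP-hard. Moreover, suppose a valid rule takes polynomial time at each horizon and always stops within a time polynomial in $N^*$ and the problem size. Running it for that long would decide the cut problem, so P would equal NP.

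## 3. A Polynomial Time Stopping Rule

Fix $N$ and write $v_k=v_k^N(0)$. Define the *reduced costs*, in stage 0 money, and their dynamic programming operators by

$$
c_k(i,a)=\alpha^k\Big[v_k(i)-r_k(i,a)-\alpha\sum_jp_k^{ij}(a)v_{k+1}(j)\Big]\ge0,
$$

$$
(G_kz)(i)=\max_{a\in A_k(i)}\Big[-c_k(i,a)+\sum_jp_k^{ij}(a)z(j)\Big].
$$

With $G_{s,t}=G_s\cdots G_{t-1}$, substitution gives

$$
G_{s,t}z=\alpha^s\big[B_{s,t}(v_t+\alpha^{-t}z)-B_{s,t}v_t\big].\tag{1}
$$

Every node has an action of zero reduced cost. Therefore $G_k0=0$, the operator $G_k$ is monotone and commutes with adding constants, and $\|G_kz\|\le a_0\|z\|$.

The effect of a salvage vector $L$ on stage $k$ is

$$
z_k=\alpha^k[v_k^N(L)-v_k]=G_{k,N+1}(\alpha^{N+1}L).
$$

Let $\bar a$ be an optimal initial action for $L=0$, and let $\gamma_N=\min_{a\ne\bar a}c_0(\bar\imath,a)$ be its *margin*. Then $\bar a$ remains optimal for $L$ whenever $\|z_1\|\le\gamma_N$.

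We therefore seek bounds on $\|z_k\|$. The idea is that if one state gains almost nothing from $z$, then $z$ must be small at every node that this state can reach cheaply. Those restrictions then limit the gain of every other state. Let $e_j$ be the $j$th unit vector.

**Definition 2 (Block Test).** *Given stages $s<t$, an integer $1\le b\le n$ and a number $\delta\ge0$, put $h=\delta/2$ and $\theta=\delta/(16b)$. For each state $i$ let*

$$
J_i=\{(k,j):\ s\le k<t,\ \ (G_{s,k}(he_j))(i)\le\theta\}.
$$

*Set $u_t\equiv h$ and, for $k=t-1,\dots,s$,*

$$
u_k(j)=\begin{cases}(G_ku_{k+1})(j),&(k,j)\in J_i,\\0,&\text{otherwise.}\end{cases}
$$

*The test $(s,t,b)$ passes at $\delta$ if $\max_ju_s(j)\le h-\theta$ for every $i$.*

**Lemma 1.** *If the test passes, then $\|G_{s,t}z\|\le(1-\frac1{16b})\delta$ whenever $\|z\|\le\delta$.*

**Proof:** We may assume that $z\in[0,\delta]^n$. Then $z_k=G_{k,t}z\in[0,\delta]^n$ for all $k$. If every coordinate of $z_s$ exceeds $\theta$, we are done. Otherwise choose $i$ with $z_s(i)\le\theta$.

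If $k<t$ and $z_k(j)\ge h$, monotonicity gives $(G_{s,k}(he_j))(i)\le z_s(i)\le\theta$. So $z_k(j)<h$ at all nodes outside $J_i$. Backward induction from $z_t\le h+u_t$ now gives $z_k\le h+u_k$ for all $k$. Hence $0\le z_s\le\delta-\theta$. ∎

**Stopping Rule**

**Step 0:** Set $N=1$.

**Step 1:** Solve the problem with horizon $N$ and zero salvage. Compute $\bar a$, $\gamma_N$ and the reduced costs. Set $\delta_{N+1}=\alpha^{N+1}M$.

**Step 2:** For $s=N,\dots,1$, let $\delta_s$ be the smallest of $a_0\delta_{s+1}$ and the numbers $(1-\frac1{16b})\delta_t$, over all $s<t\le N+1$ and $b$ for which the test $(s,t,b)$ passes at $\delta_t$.

**Step 3:** If $\gamma_N\ge\delta_1$, stop and choose $\bar a$. Otherwise increase $N$ by one and go to Step 1.

Let $\hat N$ be the horizon at which this rule stops.

**Theorem 2.** *When the rule stops, Hopp's rule is satisfied, so $\hat N$ is a forecast horizon. The rule stops no later than the tail value rule $\gamma_N\ge2\alpha M(\alpha a_0)^N$. Each horizon requires $O(n^2N^3)$ backward recursions of length at most $N+1$, which for rational data is polynomial time.*

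**Proof:** By Lemma 1 and backward induction, $\|z_k\|\le\delta_k$ for every $L\in\Lambda$. This proves the first claim. The second follows from $\delta_1\le\alpha M(\alpha a_0)^N$.

For each pair $(s,t)$, at most $nN$ recursions give the sets $J_i$ for all $i$ and $b$, and $n^2$ more complete the tests. Each $\delta_s$ is $\alpha^{N+1}M$ times at most $N$ factors of polynomial length, so all numbers have polynomial length. ∎

## 4. When the Block Test Passes

The next lemma shows that the test detects contraction when it is present. The parameter $b$ needs to cover only the average number of states per stage that nearly optimal policies use. In this section policies are deterministic and Markov, $X_k$ is the state at stage $k$, and $\mathbf E$ is expectation over transitions.

**Lemma 2.** *Let $s\le m<t$, $T=t-m$ and $\lambda=\delta/(2b)$. Suppose that*

*(a) $\|G_{s,m}z\|\le\lambda/2$ whenever $\|z\|\le\lambda$;*

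*(b) there is a set $W$ of at most $bT$ nodes of stages $m,\dots,t-1$ with the following property. A policy started at stage $s$, whose expected total reduced cost over stages $s,\dots,t-1$ is at most $\lambda$, spends on average at most $T/8$ of the stages $m,\dots,t-1$ outside $W$.*

*Then the test $(s,t,b)$ passes at $\delta$.*

**Proof:** Note that $\lambda=h/b$ and $\theta=\lambda/8$. Suppose that the test fails for $i$, with $u_s(l)>h-\theta$. We have $0\le u_k\le h$ and $u_k\le G_ku_{k+1}$.

Consider an auxiliary problem on stages $s,\dots,t-1$. It charges the reduced costs and pays a bonus $u_k(X_k)/(bT)$ at each stage $k\ge m$. Let $y_k$ be its value function. The total bonus is at most $\lambda$, and a zero cost policy is available. So $y_k\in[0,\lambda]^n$, and $y_s=G_{s,m}y_m$.

From state $l$, use the actions that attain the maxima in $G_ku_{k+1}$. Let $C_k$ be the expected cost incurred before stage $k$. Then

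$$
\mathbf E\,u_k(X_k)-C_k\ge u_s(l)>h-\theta,\qquad s\le k\le t .
$$

Taking $k=t$ gives $C_t<\theta$. Also $\mathbf E\,u_k(X_k)>h-\theta$ for every $k$. Hence

$$
y_s(l)>\frac{h-\theta}{b}-\theta\ge\frac{3\lambda}4 .
$$

From state $i$, take an optimal policy for the auxiliary problem, and let $C'$ be its expected cost. Since $y_s(i)\ge0$, we have $C'\le\lambda$. For $(k,j)\in J_i$,

$$
h\Pr(X_k=j)-C'\le(G_{s,k}(he_j))(i)\le\theta .
$$

The bonus vanishes outside $J_i$. Splitting the nodes according to whether they lie in $W$, and using (b),

$$
y_s(i)\le-C'+\frac{|W|(\theta+C')+hT/8}{bT}\le\theta+\frac\lambda8=\frac\lambda4 .
$$

Thus $\|G_{s,m}y_m\|>\lambda/2$, which contradicts (a). ∎

This already gives a guarantee for every instance. Let $H(\epsilon)\le\infty$ be the least $\ell$ such that $\|B_{s,s+\ell}x-B_{s,s+\ell}x'\|\le\epsilon$ for all $s\ge1$ and all $\|x\|,\|x'\|\le2M$. It is the lookahead that determines relative values to within $\epsilon$, given unlimited computation. The rule does not need to know it.

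**Theorem 3.** *Let $0<\gamma<M$. If $\gamma_N\ge\gamma$ and*

$$
N\ge\Big(H\big(\tfrac{\gamma}{4n}\big)+1\Big)\Big\lceil16n\ln\frac M\gamma\Big\rceil,
$$

*then $\hat N\le N$.*

**Proof:** Working back from $N+1$, divide the stages into blocks of length $H(\gamma/(4n))+1$. Consider a block $s,\dots,t-1$ with $\delta_t>\gamma$. Apply Lemma 2 with $\delta=\delta_t$, $m=t-1$, $b=n$, and $W$ equal to all nodes of stage $m$.

Condition (b) is trivial. If $\|z\|\le\lambda$, then $\|v_m+\alpha^{-m}z\|\le2M$. So (1) gives $\|G_{s,m}z\|\le\gamma/(4n)\le\lambda/2$, which is (a). Each block therefore multiplies the bound by at most $1-1/(16n)$ until it reaches $\gamma$. Hence $\delta_1\le\gamma$. ∎

## 5. Contraction from Random Rewards

The coefficient $a_0$ asks that any two policies bring two trajectories together. We ask only that one trajectory be able to follow the other. Policies may now be randomized and history dependent.

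**Definition 3 (Catch-up Time).** *An integer $d\ge1$ is a catch-up time if the following holds for all $k$, $i$ and $j$. For every policy started at $(k,i)$ there is a policy started at $(k,j)$ such that the two distributions of $X_{k+d}$ are within $1/2$ in total variation.*

This is a property of the transition probabilities alone.

**Lemma 3.** *If $d$ is a catch-up time, then $\|B_{s,t}x\|\le2d+2^{-\lfloor(t-s)/d\rfloor}\|x\|$. In particular $M=2d$ is valid. Conversely, suppose that $\alpha=1$ and $\|B_{s,t}0\|\le D$ for all $s\le t$ and all rewards in $[0,1]$. Then every positive integer $d\ge2D$ is a catch-up time.*

**Proof:** Following an optimal policy from another state loses at most $d$ in rewards and $\|x\|/2$ in salvage. So $\|B_{k,k+d}x\|\le d+\|x\|/2$. Iterate this, treating the fewer than $d$ leftover stages next to $t$ with the bound $\|B_kx\|\le1+\|x\|$.

For the converse, fix $x\in[0,1]^n$ and $t=s+d$. Let $\psi_k(i)$ be the largest expected value of $x(X_t)$ from $(k,i)$, and take $r_k(i,a)=\psi_k(i)$. Every policy from $(s,i)$ has $\mathbf E\,\psi_k(X_k)\le\psi_s(i)$, and a policy attaining $\psi$ gives equality for all $k$. Thus $B_{s,t}0=d\psi_s$, and $\|\psi_s\|\le1/2$.

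Now let $\mu$ be a distribution of $X_t$ attainable from $i$. For every $x\in[0,1]^n$ we have found some $\mu'$ attainable from $j$ with $(\mu-\mu')\cdot x\le1/2$. The attainable distributions form a polytope. By the minimax theorem, one $\mu'$ serves for all $x$. ∎

For the rest of this section, $\alpha=1$, $d$ is a catch-up time, and we consider a block of $T$ stages, numbered $0,\dots,T-1$. Its rewards are independent, lie in $[0,1]$, and have densities at most $2\phi$. The factor 2 will absorb discounting later. We use $\mathbb P$ and $\mathbb E$ for the randomness of the rewards. Policies may depend on the realized rewards. Put

$$
Z_k=\max_i(B_{k,T}0)(i),\quad Z=Z_0,\quad g_k=\mathbb EZ_k,\quad \sigma^2=\operatorname{Var}Z,\quad R=\max_k|Z_k-g_k|.
$$

By Lemma 3, $Z_k-2d\le(B_{k,T}0)(i)\le Z_k$ for all $i$.

**Lemma 4.** *We have $\mathbb ER\le2\sigma+2d$. If $\sigma\ge8d$, then $\mathbb E|Z-\mathbb EZ|\ge\sigma/18$.*

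**Proof:** Let $\mathcal F_k$ be generated by the rewards of stages $k,\dots,T-1$. The variable $Y_k=\max_i(B_{0,k}0)(i)$ is independent of $\mathcal F_k$, and

$$
Z=Y_k+Z_k-\xi_k,\qquad0\le\xi_k\le2d .
$$

So the martingale $\zeta_k=\mathbb E[Z\mid\mathcal F_k]-\mathbb EZ$, run from $k=T$ down to $0$, is within $2d$ of $Z_k-g_k$. Doob's inequality gives the first claim.

The increments $D_k=\zeta_k-\zeta_{k+1}$ satisfy $|D_k|\le1$, since one stage affects $Z$ by at most 1. The standard deviation of $Y_k$ is at most that of $Y_k+Z_k$, which is at most $\sigma+d$. Therefore

$$
\mathbb E\Big[\sum_{j<k}D_j^2\,\Big|\,\mathcal F_k\Big]=\operatorname{Var}(Z\mid\mathcal F_k)\le(\sigma+2d)^2 .
$$

Expanding the square and using $\sigma\ge8d$,

$$
\mathbb E\Big(\sum_kD_k^2\Big)^2\le\sigma^2\big(1+2(\sigma+2d)^2\big)\le4\sigma^4 .
$$

Burkholder's (1988) inequality $\mathbb E\zeta_0^4\le3^4\,\mathbb E(\sum_kD_k^2)^2$ gives $\mathbb E\zeta_0^4\le324\sigma^4$. By Hölder's inequality, $\mathbb E|\zeta_0|\ge\sigma^3/(\mathbb E\zeta_0^4)^{1/2}\ge\sigma/18$. ∎

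We need the following form of the van den Berg–Kesten inequality, and include the standard proof.

**Lemma 5.** *For each set $\Omega$ of nodes of the block, let $f_\Omega$ be a measurable nondecreasing function of the rewards at nodes of $\Omega$ only. The value $-\infty$ is allowed. Then for every real $y$,*

$$
\mathbb P\big(f_\Omega\ge y\text{ and }f_{\Omega^c}\ge y\text{ for some }\Omega\big)\le\mathbb P\big(\max_\Omega f_\Omega\ge y\big)^2 .
$$

**Proof:** Let $r'$ be an independent copy of the rewards. In the argument of $f_{\Omega^c}$, replace the rewards by their copies one at a time. Consider the replacement of $r_e$, and condition on everything except $r_e$ and $r'_e$.

The sets $\Omega$ that contain the node of $e$ together contribute an event $\{r_e\in I\}$. The other sets contribute $\{r_e\in I'\}$ before the replacement and $\{r_e'\in I'\}$ after it. Both $I$ and $I'$ are upper sets of the line, so one contains the other. The probability of the union is thus the larger of the two probabilities before the replacement, and at least that afterwards.

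After all replacements, the event implies the independent events $\max_\Omega f_\Omega(r)\ge y$ and $\max_\Omega f_\Omega(r')\ge y$. ∎

The next lemma is the source of contraction. If a block fails to contract, it has two nearly optimal plans that use disjoint sets of rewards. This cannot happen almost always once $Z$ fluctuates by much more than $d$.

**Lemma 6.** *Let $\eta=10^{-4}$. If $\sigma\ge10^4d$, then with probability at least $10^{-5}$,*

$$
\|B_{0,T}x-B_{0,T}x'\|\le(1-\eta)\|x-x'\|\quad\text{for all }\|x\|,\|x'\|\le4d.\tag{2}
$$

**Proof:** For a set $\Omega$ of nodes, let $\kappa$ be the first $k<T$ with $(k,X_k)\notin\Omega$, and let $\kappa=T$ if there is none. Define

$$
f_\Omega=\max\ \mathbf E\Big[\sum_{k<\kappa}r_k(X_k,\pi_k(X_k))+g_\kappa\Big].
$$

The maximum is over initial states and deterministic Markov policies $\pi$ with $\Pr(\kappa<T)\le2\eta$. It is $-\infty$ if there are none. This restriction does not involve the rewards, and the $g_k$ are constants. So Lemma 5 applies to the functions $f_\Omega$.

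Since $Z_T=g_T=0$, every such policy has $|\mathbf E[Z_\kappa-g_\kappa]|\le2\eta R$. Put $\Gamma=6d+2\eta R$. Following the policy until $\kappa$ and acting optimally afterwards earns at least $\mathbf E[\sum_{k<\kappa}r_k+Z_\kappa]-2d$. This is at most $Z$, so

$$
f_\Omega\le Z+\Gamma\quad\text{for every }\Omega.\tag{3}
$$

Now suppose that (2) fails for $x$ and $x'$. After adding constants, both lie in $[0,4d]^n$. Let $V_k=B_{k,T}x$ and $V_k'=B_{k,T}x'$, with optimal policies $\pi$ and $\pi'$. Put

$$
\Delta_k=\frac{V_k-V_k'-\min_j(x(j)-x'(j))}{\|x-x'\|}\in[0,1]^n .
$$

Since $\|\Delta_0\|>1-\eta$, there are states with $\Delta_0(i)>1-\eta$ and $\Delta_0(i')<\eta$. The optimality equations show that $1-\Delta_k(X_k)$ is a nonnegative supermartingale under $\pi$, and that $\Delta_k(X_k)$ is one under $\pi'$.

Take $\Omega=\{(k,j):k<T,\ \Delta_k(j)\ge1/2\}$. By the maximal inequality, $\pi$ started at $i$ leaves $\Omega$ with probability at most $2\eta$. Likewise, $\pi'$ started at $i'$ leaves $\Omega^c$ with probability at most $2\eta$. Under $\pi$,

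$$
Z-2d\le V_0(i)=\mathbf E\Big[\sum_{k<\kappa}r_k+V_\kappa(X_\kappa)\Big]\le\mathbf E\Big[\sum_{k<\kappa}r_k+Z_\kappa\Big]+4d .
$$

The same holds for $\pi'$ and $\Omega^c$. Hence

$$
f_\Omega\ge Z-\Gamma\quad\text{and}\quad f_{\Omega^c}\ge Z-\Gamma.\tag{4}
$$

Let $\beta$ be the probability of (2). Write $F(y)=\mathbb P(Z\ge y)$ and $F_\pm(y)=\mathbb P(Z\pm\Gamma\ge y)$. By (3), (4) and Lemma 5, $F_--\beta\le F_+^2$. Since $F_-\le F\le F_+$, it follows that

$$
F(1-F)\le\beta+(F-F_-)+2(F_+-F).\tag{5}
$$

Each of $F-F_-$ and $F_+-F$ has integral $\mathbb E\Gamma$ over the line. By Lemma 4 and $d\le\eta\sigma$, we have $\mathbb E\Gamma\le7d+4\eta\sigma\le11\eta\sigma$.

With $\tilde Z$ an independent copy of $Z$, Lemma 4 also gives

$$
\int F(1-F)\,dy=\tfrac12\mathbb E|Z-\tilde Z|\ge\tfrac12\mathbb E|Z-\mathbb EZ|\ge\frac\sigma{36}.
$$

By Chebyshev's inequality, the region $|y-\mathbb EZ|>144\sigma$ contributes at most $\sigma/72$. Integrating (5) over the remaining interval gives

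$$
\sigma/72\le288\sigma\beta+33\eta\sigma .
$$

So $\beta\ge10^{-5}$. ∎

The last lemma provides condition (b) of Lemma 2. It also shows that $\sigma$ cannot stay small for long.

**Lemma 7.** *Let $w\ge\big(128\nu\phi(4\sigma+5d)\big)^2$. With probability at least $1/2$ there is a set $W$ of at most $w$ nodes with the following property. Every policy, from any initial distribution, that earns at least $Z-5d$ in the block spends on average at most $T/8$ stages outside $W$. Moreover $T\le2w$.*

**Proof:** If $w\ge\nu T$, take all nodes. Otherwise put $\rho=w/(8\nu T)<1/8$ and $\epsilon=w^{-1/2}\le1/2$.

Write each reward as $r_e=Q_e(U_e)$, where $Q_e$ is its quantile function and the $U_e$ are independent and uniform on $[0,1]$. The density bound gives $Q_e(u')-Q_e(u)\ge(u'-u)/(2\phi)$ for $u<u'$.

Let $W$ be the set of nodes that have an action $e$ with $U_e\notin[\rho,1-\rho]$. Then $\mathbb E|W|\le2\rho\nu T=w/4$. So $|W|\le w$ with probability at least $3/4$.

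Raise each $U_e$ to $U_e'=U_e+\epsilon\min\{U_e,1-U_e,\rho\}$. Let $Z'\ge Z$ be the resulting optimal value. The square of the density of $U'_e$ has integral

$$
\frac\rho{1+\epsilon}+1-2\rho+\frac\rho{1-\epsilon}\le1+3\rho\epsilon^2 .
$$

There are at most $\nu T$ rewards, so the joint density $D$ of the $U'_e$ satisfies $\int(D-1)^2\le e^{3/8}-1<1$. By the Cauchy–Schwarz inequality,

$$
\mathbb EZ'-\mathbb EZ=\mathbb E\big[(D(U)-1)(Z-\mathbb EZ)\big]\le\sigma .
$$

Thus $Z'-Z\le4\sigma$ with probability at least $3/4$.

Suppose that both events occur. A policy earning at least $Z-5d$ gains at most $4\sigma+5d$ from the shift. No reward falls, and each reward outside $W$ rises by at least $\epsilon\rho/(2\phi)=\sqrt w/(16\nu\phi T)$. The expected number of stages spent outside $W$ is therefore at most

$$
16\nu\phi T(4\sigma+5d)/\sqrt w\le T/8 .
$$

Finally, an optimal policy visits each node of $W$ at most once, so $7T/8\le w$. ∎

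## 6. Performance of the Stopping Rule

**Theorem 4.** *Let the transition probabilities be fixed, with catch-up time $d$, and let $0<\alpha\le1$. Let the rewards be independent, with values in $[0,1]$ and densities at most $\phi$. Run the rule with $M=2d$, or with any smaller valid bound. Put $\tau=(\nu\phi d)^2$. Then, for an absolute constant $C$ and all $N$,*

$$
\mathbb P(\hat N>N)\le3\nu\phi d\,\exp\Big(-\frac N{C\tau}\Big).
$$

*In particular $\mathbb E\hat N=O(\tau\ln(3\nu\phi d))$, and the expected total number of arithmetic operations is polynomial in $\nu$, $\phi$ and $d$.*

**Proof:** Put $w=\lceil(128\cdot40009)^2\tau\rceil$, $q=10^{10}$ and $\ell=3(q+1)w$. Since $\phi\ge1$, we have $\ell=O(\tau)$. We first prove that, at horizon $N$,

$$
\mathbb E\delta_1\le M\exp\big(-\lfloor N/\ell\rfloor/128\big).\tag{6}
$$

If $\alpha^\ell<1/2$, this follows from $\delta_1\le\alpha^{N+1}M$. So assume that $\alpha^\ell\ge1/2$. Choose $\lfloor N/\ell\rfloor$ disjoint windows of $\ell$ consecutive stages among $1,\dots,N$. Consider one of them, starting at stage $s_0$.

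*Removing the discount.* In the window, multiply $r_k$ and $v_k$ by $\alpha^{k-s_0}$, and multiply $c_k$ and $\delta_k$ by $\alpha^{-s_0}$. The outcomes of the tests are unchanged. The window becomes an undiscounted problem whose rewards lie in $[0,1]$ and have densities at most $2\phi$. In the new units, $\|v_k\|\le2d$ and $\delta_k\le2d$.

*Segments.* From left to right, cut the window into segments, each the shortest block whose standard deviation $\sigma$ is at least $10^4d$. A remainder may be left over. The cuts depend only on the distributions of the rewards.

Appending a stage raises $Z$ by between 0 and 1, so it changes $\sigma$ by at most 1. Every segment, and the remainder, therefore has $4\sigma+5d\le40009d$. By Lemma 7 each has length at most $2w$. Each segment also has length at least $\sigma\ge d$. By Lemma 3 its operator maps the set $\{\|x\|\le4d\}$ into itself.

*Groups.* The segments after the first $q$ have total length at least $\ell-2(q+1)w=(q+1)w$. Among them, those whose indices lie in some one residue class modulo $q+1$ have total length at least $w$. Join each segment in this class to its $q$ predecessors. The resulting groups are disjoint.

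Consider a group whose first $q$ segments occupy stages $s,\dots,m-1$ and whose last occupies $m,\dots,t-1$. Put $T=t-m$. Call the group *good* if at least $10^4$ of the first $q$ segments satisfy (2), and the last segment satisfies the conclusion of Lemma 7.

By Lemma 6, the number of segments satisfying (2) dominates a binomial variable with mean $10^5$. So the first event has probability at least $1/2$. The two events are independent, so the group is good with probability at least $1/4$.

*A good group passes a test.* Take $b=\min\{n,\lceil w/T\rceil\}$. Since $T\le2w$, we have $b\le2w/T$. We check Lemma 2 with $\delta=\delta_t$, noting that $\lambda\le d$.

If $\|z\|\le\lambda$, then $v_m$ and $v_m+z$ both have span at most $4d$. By (1) and (2),

$$
\|G_{s,m}z\|\le(1-\eta)^{10^4}\lambda\le\lambda/2 .
$$

This is condition (a).

If $b=n$, condition (b) holds with $W$ equal to all nodes of the last segment. Otherwise $bT\ge w$. Let $Z$ be the optimal value of the last segment. Then $v_m\ge Z-2d+\min_jv_t(j)$. A policy with expected reduced cost at most $\lambda$ earns in this segment at least

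$$
\mathbf E\,v_m(X_m)-\mathbf E\,v_t(X_t)-\lambda\ge Z-2d-\|v_t\|-\lambda\ge Z-5d .
$$

So Lemma 7 gives (b). The test passes, and

$$
\delta_s\le\Big(1-\frac T{32w}\Big)\delta_t .
$$

This holds whatever the value of $\delta_t$ and whatever the rewards outside the group.

*Combining the groups.* The bounds $\delta_k$ never increase as $k$ decreases, and distinct groups are good independently. The product of the factors contributed by the good groups of one window has expectation at most

$$
\prod_{\text{groups}}\Big(1-\frac T{128w}\Big)\le e^{-1/128}.
$$

Multiplying over the windows proves (6).

*The margin.* The number $\delta_1$ does not depend on the rewards of stage 0. Fix $a\in A_0(\bar\imath)$ and condition on all rewards except $r_0(\bar\imath,a)$. For $a$ to be best with margin less than $\delta_1$, this reward must lie in a fixed interval of length $\delta_1$. Summing over $a$,

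$$
\mathbb P(\hat N>N)\le\mathbb P(\gamma_N<\delta_1)\le\nu\phi\,\mathbb E\delta_1\le3\nu\phi d\,e^{-N/(128\ell)} .
$$

The remaining claims follow by summing over $N$ and using Theorem 2. ∎

By Theorem 2, the same tail bound holds for $N^*$ and for Hopp's rule with the same $M$. The next result shows that the scale $\tau$ is right in all three parameters.

**Theorem 5.** *For every even $\nu\ge4$, every $\phi\ge4$ and every integer $d\ge4$, there is a two state problem with $\alpha=1$ and $M=2d$ that satisfies the hypotheses of Theorem 4 and has*

$$
\mathbb P(N^*>N)\ge\tfrac14\exp\Big(-\frac{C'N}\tau\Big)\quad\text{for all }N\ge1,
$$

*where $C'$ is an absolute constant.*

**Proof:** At stage 0 each state has two actions, leading to states 1 and 2, with rewards uniform on $[0,1/\phi]$. At later stages each state has $\mu=\nu/2-1$ *stay* actions, with rewards uniform on $[1-1/\phi,1]$. It also has one *switch* action, with reward uniform on $[0,1/\phi]$, which changes the state with probability $1/d$.

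At stage 0 a follower can copy the leader. Later, while the two are apart, the follower switches when the leader stays and stays when the leader switches. They meet with probability $1/d$ per stage, so $d$ is a catch-up time.

Let $x_k$ be the value of state 1 minus the value of state 2 at stage $k$. If $|x_{k+1}|\le d/2$, staying is optimal in both states. Then $x_k=x_{k+1}+\xi_k$, where $\xi_k$ is the difference between the two best stay rewards. The $\xi_k$ are independent and symmetric, with variance

$$
\frac{2\mu}{(\mu+1)^2(\mu+2)\phi^2}\le\frac8{(\nu\phi)^2}.
$$

Let $\ell'=\lfloor\tau/4096\rfloor\ge1$. By Kolmogorov's inequality, the partial sums of $\ell'$ consecutive increments stay within $d/16$ of zero with probability at least $1/2$. By symmetry, with probability at least $1/4$ this occurs and their total also has a prescribed sign. In each run of $\ell'$ stages, prescribe the sign that points back toward zero. It follows that, with probability at least $4^{-\lceil N/\ell'\rceil}$,

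$$
|\xi_N+\dots+\xi_k|\le d/8\quad\text{for all }1\le k\le N .
$$

On this event consider two continuations. For the $d$ stages after $N$, staying pays 1 in one state and $3/4$ in the other, and switching pays 0. All later rewards are 0. According to which state is favored, $x_{N+1}=d/4$ or $x_{N+1}=-d/4$ in every sufficiently long problem.

In both cases $|x_k|\le3d/8$ for $1\le k\le N+1$, so the recursion applies. It gives $x_1\ge d/8$ in the first case and $x_1\le-d/8$ in the second. Since $d/8>1/\phi$, the two continuations have different unique optimal initial actions. Hence $N^*>N$. Finally, $\ell'\ge\tau/8192$ gives the stated bound. ∎

To illustrate Theorem 4, consider a replacement problem of the kind in Example 3 of BHD. Replacing returns the machine to state 1. Doing nothing moves it from $i<n$ to $i+1$ with probability $p$, and otherwise leaves it in place. Here $a_0=1$.

Let a follower copy the leader's actions. The two meet at the first replacement, or when both have reached state $n$. Markov's inequality shows that $d=\lceil4n/p\rceil$ is a catch-up time. With rewards as in Theorem 4, the expected horizon of our rule is polynomial in $n$, $1/p$ and $\phi$, uniformly in $\alpha$.

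With the same $M=2d$, the margin never exceeds $1+M$. So the tail value rule cannot stop until $\alpha^{N+1}\le3/4$. Its horizon grows at least in proportion to $1/(1-\alpha)$, and it never stops when $\alpha=1$.

## 7. Conclusions and Further Work

In the worst case, short forecast horizons and polynomial computation are incompatible unless P = NP. With a finite catch-up time and independently perturbed rewards they are compatible. The rate at which a polynomial time rule finds horizons is then, up to a constant, the best that any rule can guarantee over that class of problems.

Several questions remain. The bounds on the expected horizon in Theorems 4 and 5 differ by a logarithmic factor. The constants in our analysis are very large. The rule itself does not use them, and it remains valid if only some of the block tests are run, but we have not tested it numerically. We do not know whether the factor $n$ in Theorem 3 can be reduced. Finally, Theorem 4 uses independence across nodes, and it would be useful to allow shocks that persist over several periods.
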